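# Nonparametric Range-Based Identification of Intraday Spot Volatility up to a Time Change for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the spot volatility \(\beta(t,x)\) of a time-dependent scalar diffusion can be recovered from daily data. The coefficients are assumed to be bounded, with three bounded derivatives, and \(\beta\) is bounded away from zero. We prove that the joint law of the daily high and close, known for every opening price, determines the whole surface \(\beta\) up to a deterministic time change, within either of two classes. In the first, \(1/\beta\) has a spatial mean at \(-\infty\) and the drift is an arbitrary unknown function of time and state. Opening and closing prices alone do not suffice in this class. In the second, nothing more is assumed at infinity, and the ratio of drift to variance does not depend on time, as for martingale prices. Under slightly stronger regularity, and with opening prices of full support, we construct a strongly consistent estimator. We also show that no estimator attains a uniform polynomial rate.

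## 1. Introduction

The volatility of an asset varies with the time of day and with the price level. A standard description of the logarithmic price during one trading day is the time-dependent diffusion

\[ X_t=X_0+\int_0^t\alpha(u,X_u)\,du+\int_0^t\beta(u,X_u)\,dW_u,\qquad t\in[0,T], \tag{1} \]

where \(W\) is a standard Brownian motion, \(\alpha\) is the drift and \(\beta\) is the spot volatility. The day is commonly recorded by its *bar*, which consists of the open, low, high and close:

\[ O=X_0,\qquad L=\min_{t\le T}X_t,\qquad H=\max_{t\le T}X_t,\qquad C=X_T. \tag{2} \]

The bar does not say when the high and the low occurred.

Nonparametric estimators of spot volatility usually require many observations within the day. Kristensen [1] smoothed squared returns in time, and Bandi and Phillips [2] smoothed them twice in the state variable for homogeneous diffusions. Following Parkinson [3], ranges have been used to reduce the variance of high frequency estimators (see [4, 5]). Cai [6] brought ranges and double smoothing to time-dependent models, on the grounds that a range draws on the entire path and so keeps information that a return loses. That work is our starting point, although we use none of its results. We ask how much information about a time-dependent volatility the range keeps when the sampling interval does not shrink at all.

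At a fixed sampling interval, the nonparametric theory concerns homogeneous models. Hansen et al. [7] identified a scalar diffusion from the spectrum of its transition operator, Gobet et al. [8] found the minimax rates, and Nickl [9] treated several dimensions. These methods use the fact that the transition operator is the exponential of a single generator, which fails for (1). Henkel and Reiß [10] added highs and lows in parametric models. For time-dependent driftless models, Dupire [11] obtained

\[ \beta^2(t,x)=\frac{2\,\partial_tE(X_t-x)^+}{\partial_x^2E(X_t-x)^+}, \tag{3} \]

and Hambly et al. [12] gave an analogue involving the running maximum. Both formulas need data at every horizon \(t\). Isakov [13] studied a linearized problem with a special form of time dependence. We know of no earlier result that recovers a general volatility surface from bars of a single length.

In this paper, we show that daily bars determine \(\beta\) up to a deterministic change of clock. No bar can reveal the clock. The result needs smooth, bounded and nondegenerate coefficients, all opening prices, and one of the conditions T2 and T3 below. It needs no analyticity, smallness or product structure.

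The proof has two parts. First, a path that opens and closes far below a level \(b\), and yet reaches \(b\), does so at an almost deterministic time. The dependence of its probability on \(b\) reveals the volatility at that time. Second, some times may never be selected in this way. We show that all times near the close are selected, remove that part of the day by backward uniqueness, and repeat.

Several ideas are borrowed. The link between rare transitions and least action goes back to Varadhan [14], and our upper bound uses the exponential weights of Davies [15]. Fast particles serve as probes in inverse scattering [16]. Our comparison of the two clocks resembles the use of the symplectic form in boundary rigidity [17]. The lower bound on rates follows the entropy argument of Mandache [18].

## 2. Nonparametric Range-Based Spot Volatility Estimation from Daily Bars

A *clock* is an increasing \(C^4\) diffeomorphism \(\Phi\) of \([0,T]\). The process \(X_{\Phi(t)}\) has the same bar as \(X\), and its coefficients are

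\[ \Phi'(t)\,\alpha(\Phi(t),x),\qquad \sqrt{\Phi'(t)}\,\beta(\Phi(t),x). \tag{4} \]

Under T1 below, exactly one clock makes the volatility at \(x=0\) constant in time. We denote the resulting surface by \(\beta^\circ\). Two surfaces differ by a clock if and only if they have the same \(\beta^\circ\).

We use the following conditions.

**T1** The functions \(\alpha,\beta\) and their derivatives up to order three are bounded and continuous on \([0,T]\times\mathbb R\), and \(\inf\beta>0\).

**T2** The ratio \(\kappa=\alpha/\beta^2\) depends only on \(x\).

**T3** For every \(t\), the following limit exists:

\[ \bar r(t)=\lim_{R\to\infty}\frac1R\int_{-R}^0\frac{dx}{\beta(t,x)}. \tag{5} \]

**T4** Bars \((O_i,L_i,H_i,C_i)\), \(i=1,\dots,n\), are observed. Given \(O_i\) and the earlier bars, the path on day \(i\) solves (1) from \(O_i\). The empirical law of the opening prices converges weakly, almost surely, to a law \(\pi\) with support \(\mathbb R\).

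*Remark 1.* Conditions T2 and T3 are alternatives, and neither \(\kappa\) nor \(\bar r\) is assumed known. Condition T2 covers martingale log prices (\(\kappa=0\)) and martingale prices (\(\kappa=-1/2\)). Condition T3 does not restrict the drift. It holds, for instance, if \(\beta(t,\cdot)\) has a limit at \(-\infty\) or is almost periodic.

*Remark 2.* Condition T4 allows independent days. It also allows consecutive days with \(O_{i+1}=C_i\), provided that this Markov chain is positive recurrent.

*Remark 3.* Opens and closes do not identify \(\beta^\circ\) under T1 and T3. Let \(\phi\) be smooth, with \(\partial_x\phi>0\), and let \(\phi(t,x)-x\) be nonzero with compact support in \((0,T)\times\mathbb R\). Then \(\phi(t,x+W_t)\) satisfies T1 and T3 and has a state-dependent volatility. Its open and close are those of \(x+W_t\). This example violates T2, and we do not claim that the high is indispensable under T2.

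We now define the estimator. For an integer \(B\ge1\), let \(\Theta_B\) consist of the pairs \(\theta=(\alpha,\beta)\) with \(\beta\ge1/B\) for which all the functions listed in T1 are bounded by \(B\) and are \(B\)-Lipschitz. We impose one of two further requirements, the same for all \(B\): either T2, or T3 in the form

\[ \Big|\frac1R\int_{-R}^0\frac{dx}{\beta(t,x)}-\bar r(t)\Big|\le BR^{-1/B},\qquad R\ge1. \tag{6} \]

The sets \(\Theta_B\) increase with \(B\) and are compact under locally uniform convergence. Let \(f_1,f_2,\dots\) list the sines and cosines of the linear forms on \(\mathbb R^4\) with rational coefficients. Put \(F_j^\theta(x)=E_x^\theta f_j(O,L,H,C)\), where \(x\) is the opening price, and

\[ Q_n(\theta)=\sum_{j\ge1}2^{-j}\Big(\frac1n\sum_{i=1}^n\big[f_j(O_i,L_i,H_i,C_i)-F_j^\theta(O_i)\big]\Big)^2. \tag{7} \]

Take the least \(B\) with \(\min_{\Theta_B}Q_n\le n^{-1/2}\), or \(B=1\) if there is none. Let \(\hat\theta_n=(\hat\alpha_n,\hat\beta_n)\) be a measurable minimizer of \(Q_n\) on this \(\Theta_B\). Our estimator is \(\hat\beta_n^\circ\).

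## 3. The Identifiability of the Volatility and the Consistency of the Estimator

Below, \(c\) and \(K\) denote positive constants that may change from line to line, and \(\asymp\) denotes equality up to bounded positive factors.

**Theorem 1.** *Let \((\alpha,\beta)\) and \((\tilde\alpha,\tilde\beta)\) satisfy T1. Suppose that both satisfy T2 or that both satisfy T3. If \((H,C)\) has the same law in the two models for every opening price \(x\in\mathbb R\), then \(\beta^\circ=\tilde\beta^\circ\). Under T2, both coefficients are related by (4) for a single clock \(\Phi\).*

**Proof.** In each model, take \(\int_0^t\beta^2(u,0)\,du\) as the new time. This preserves T1–T3 and the bars. We may therefore assume that \(\beta(t,0)=\tilde\beta(t,0)=1\), with possibly different horizons \(T\) and \(\tilde T\). We must prove that \(T=\tilde T\) and \(\beta=\tilde\beta\), and under T2 that \(\kappa=\tilde\kappa\). Steps 1–4 concern a single model.

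*Step 1. The action.* Put \(r=1/\beta\) and \(m=\alpha/\beta^2-\partial_x\log\beta\). The forward equation of (1) is

\[ \partial_tu=\tfrac12\partial_x(\beta^2\partial_xu)-\partial_x(\beta^2mu). \tag{8} \]

For a path \(\gamma\), define its signed speed and its action by

\[ V=r(t,\gamma)\dot\gamma,\qquad I(\gamma)=\int\big(\tfrac12V^2-m(t,\gamma)\dot\gamma\big)\,dt. \tag{9} \]

Let \(A(s,x;t,y)\) be the least action from \((s,x)\) to \((t,y)\), where \(s<t\). We use the following standard facts from the calculus of variations (see [19, Chapter 6]). Minimizers exist and solve the Euler–Lagrange equation, which here reads

\[ r\dot V=\partial_tm-V\partial_tr. \tag{10} \]

The function \(A\) is locally Lipschitz. Moving the end points of any minimizer gives a \(C^1\) function that touches \(A\) from above, with differential

\[ (rV-m)\big|_t\,dy-\tfrac12V(t)^2dt-(rV-m)\big|_s\,dx+\tfrac12V(s)^2ds. \tag{11} \]

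By (10) and Gronwall's inequality, \(1+|V|\asymp1+|y-x|/(t-s)\) along a minimizer. Together with (9) and (11), this gives

\[ c\frac{|y-x|^2}{t-s}-K\le A\le K\frac{|y-x|^2}{t-s}+K,\qquad |\partial_xA|+|\partial_yA|\le K\Big(1+\frac{|y-x|}{t-s}\Big). \tag{12} \]

Fix \(p,q>0\), let \(b\) range over a bounded set, and let \(R\) be large. Define

\[ \mathcal A_R(p,q,b)=\min_{0<s<T}\big\{A(0,-Rp;s,b)+A(s,b;T,-Rq)\big\}. \tag{13} \]

By (12), \(\mathcal A_R=O(R^2)\), and any optimal turning time \(s_R\) stays in a compact subset of \((0,T)\). Along an optimal path, \(V\asymp R\) on the first leg and \(-V\asymp R\) on the second. The total variation of \(V\) is \(O(R)\).

By (11) and optimality in \(s\), the two legs have the same value of \(|V|\) at \(s_R\). Call it \(Rv_R\). The function \(\mathcal A_R\) is locally Lipschitz in \(b\), and (11) gives

\[ \partial_b\mathcal A_R=2Rv_R\,r(s_R,b)\quad\text{for almost every }b. \tag{14} \]

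*Step 2. The bars determine the action up to \(o(R)\).* Put \(\varepsilon=R^{-1/4}\), \(J(x)=[x-\varepsilon,x+\varepsilon]\), and

\[ Z_R(p,q,b)=\int_{J(-Rp)}P_x\big(H\ge b,\ C\in J(-Rq)\big)\,dx. \tag{15} \]

We claim that

\[ \log Z_R(p,q,b)=-\mathcal A_R(p,q,b)+O(R^{3/4}). \tag{16} \]

For the upper bound, let \(U(s,t)\) be the solution operator of (8) on \(L^2(\mathbb R)\). Fix \(s\) and compact intervals \(J,J'\). For \(N\ge1\), set

\[ S_0(x)=N\min\{1,\operatorname{dist}(x,J)\},\qquad S(t,y)=\min_x\{S_0(x)+A(s,x;t,y)\}. \]

The function \(S\) is bounded. By (11), an optimal path starts with \(|rV-m|\le N\), so its speed is bounded by (10). Hence \(S\) is Lipschitz, with \(S(s,\cdot)=S_0\). By (11) again, \(\partial_tS+\frac12\beta^2(\partial_xS+m)^2=0\) almost everywhere. If \(u\) solves (8) and \(f=e^Su\), integration by parts gives

\[ \frac12\frac d{dt}\int f^2=\int\Big[\partial_tS+\frac{\beta^2}2(\partial_xS+m)^2\Big]f^2-\frac12\int\beta^2(\partial_xf-mf)^2\le0. \]

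Taking initial data supported in \(J\) and letting \(N\to\infty\), we obtain

\[ \|1_{J'}U(s,t)1_J\|_{L^2\to L^2}\le\exp\Big(-\min_{x\in J,\,y\in J'}A(s,x;t,y)\Big). \tag{17} \]

Divide \([0,T]\) into \(\lceil R^3\rceil\) equal cells. By the exponential martingale inequality, the probability that \(X\) oscillates by more than \(\varepsilon\) in some cell is \(O(e^{-cR^{5/2}})\), which is negligible. Otherwise, the event in (15) forces \(X_s\in J(b)\) at some grid point \(s\in(0,T)\).

Apply (17) on \([0,s]\) and on \([s,T]\). If \(s\) is within a small fixed distance of \(0\) or \(T\), the first bound in (12) shows that the two actions sum to more than \(\mathcal A_R\). For the other \(s\), the derivative bound in (12) shows that they sum to at least \(\mathcal A_R-KR\varepsilon\). Summing over the grid proves the upper bound in (16).

For the lower bound, let \(\gamma\) be optimal for \(\mathcal A_R(p,q,b+\varepsilon)\). By (14), \(I(\gamma)\le\mathcal A_R(p,q,b)+KR\varepsilon\). Put \(Y_t=\int_{\gamma(t)}^{X_t}r(t,z)\,dz\). Itô's formula gives \(dY_t=dW_t+(g_t-V(t))\,dt\), where

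\[ g_t=\big(\beta m+\tfrac12\partial_x\beta\big)(t,X_t)+\int_{\gamma(t)}^{X_t}\partial_tr(t,z)\,dz. \]

Let \(\varepsilon'=\varepsilon/\sup\beta\) and \(D=\{\sup_t|Y_t|<\varepsilon'\}\). On \(D\) we have \(|X-\gamma|<\varepsilon\), so the event in (15) occurs. Set \(g=0\) after \(|Y|\) first reaches \(\varepsilon'\), which makes \(g\) bounded. By Girsanov's theorem, \(W'=W+\int(g-V)\,dt\) is a Brownian motion under a measure \(P'\), and

\[ P_x(D)=E'\Big[1_D\exp\Big(\int_0^T(g-V)\,dW'-\frac12\int_0^T(g-V)^2dt\Big)\Big]. \]

On \(D\), we have \(W'=Y-Y_0\), and integration by parts gives \(\int V\,dW'=O(R\varepsilon)\). Also on \(D\),

\[ \int gV\,dt=\int\big(m+\tfrac12\partial_x\log\beta\big)(t,\gamma)\,\dot\gamma\,dt+O(R\varepsilon)=\int m(t,\gamma)\dot\gamma\,dt+O(R\varepsilon), \]

because \(\log\beta\) and \(\partial_t\log\beta\) are bounded. The exponent is therefore \(-I(\gamma)+\int g\,dW'+O(R\varepsilon)\).

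If \(|Y_0|\le\varepsilon'/2\), the Brownian small ball estimate gives \(P'(D)\ge e^{-KR^{1/2}}\), whereas \(P'(|\int g\,dW'|>R^{1/2})\le2e^{-cR}\). Thus \(P_x(D)\ge\exp(-I(\gamma)-KR^{3/4})\) for \(x\) in a subinterval of \(J(-Rp)\) of length \(c\varepsilon\). This proves (16).

*Step 3. Limiting rays.* Extend \(r\) to \(t\in[-1,T+1]\), keeping bounds of the kind in T1. Choose a sequence \(R\to\infty\), the same for both models, along which \(r(t,-R\zeta)\) converges weak-\(*\) on \([-1,T+1]\times(0,\infty)\) to a function \(\bar r(t,\zeta)\). All limits in Steps 3–5 are taken along this sequence.

The function \(\bar r\) is bounded above and away from zero. It is measurable in \(\zeta\), and its first two \(t\)-derivatives are bounded and Lipschitz in \(t\), uniformly in \(\zeta\). By equicontinuity in \(t\), the functions \(r(t,b-R\zeta)\) and \(\partial_tr(t,b-R\zeta)\) converge weak-\(*\) in \(\zeta\) to \(\bar r\) and \(\partial_t\bar r\), for every \(t\) and \(b\).

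For \(\zeta\ge0\), consider the two systems

\[ t_\pm'=\pm\frac{\bar r(t_\pm,\zeta)}{w_\pm},\qquad w_\pm'=\mp\partial_t\bar r(t_\pm,\zeta),\qquad a_\pm'=\frac12\bar r(t_\pm,\zeta)\,w_\pm, \tag{18} \]

with initial value \((t_\pm,w_\pm,a_\pm)=(s,v,0)\), where \(v>0\). Since \(|(\log w_\pm)'|\le K|t_\pm'|\), the solutions exist, with \(w_\pm\asymp v\), until \(t_\pm\) leaves \([-1,T+1]\). They are unique, Lipschitz in \(\zeta\), and \(C^1\) in \((s,v)\) with jointly continuous derivatives.

If \(\delta\) denotes a variation of \((s,v)\) at fixed \(\zeta\), then

\[ \delta a_\pm\pm\tfrac12w_\pm^2\,\delta t_\pm=\pm\tfrac12v^2\,\delta s. \tag{19} \]

Indeed, (18) shows that the left side has zero derivative in \(\zeta\).

For \(p>0\) and \(q\ge0\), call \((s,v)\) a *ray* for \((p,q)\) if

\[ t_-(p;s,v)=0,\qquad t_+(q;s,v)=T. \tag{20} \]

Its *cost* is \(a=a_-(p;s,v)+a_+(q;s,v)\). We claim that if \(p,q>0\) and there is exactly one cheapest ray \((s,v)\), then for every \(b\in\mathbb R\),

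\[ \frac{\mathcal A_R(p,q,0)}{R^2}\to a,\qquad \frac{\mathcal A_R(p,q,b)-\mathcal A_R(p,q,0)}R\to2v\int_0^br(s,z)\,dz. \tag{21} \]

To see this, parametrize each leg of a path that solves (10) and turns at \(b\) by its position \(b-R\zeta\). Write \(|V|=Rw\), and write \(R^2a\) for the action accumulated from the turning point. Then \((t,w,a)\) satisfies (18) up to \(O(1/R)\), with \(r(t,b-R\zeta)\) in place of \(\bar r\). The sign \(-\) belongs to the first leg and the sign \(+\) to the second.

If the initial values converge, these solutions are uniformly Lipschitz. The weak-\(*\) convergence lets us pass to the limit in the integral equations, after approximating a uniform limit of \((t,w)\) by step functions. By uniqueness, the solutions converge to those of (18).

It follows that every limit point of \((s_R,v_R)\) is a ray, whose cost is the corresponding limit of \(R^{-2}\mathcal A_R(p,q,b)\). Conversely, take any ray \((s',v')\). The two solutions of (10) that meet at \((s',b)\) with speed \(Rv'\) have their other ends at \(-Rp+o(R)\) and \(-Rq+o(R)\). By (12), \(\limsup R^{-2}\mathcal A_R\) is at most the cost of this ray. Hence every limit point of \((s_R,v_R)\) is a cheapest ray, and so \((s_R,v_R)\to(s,v)\) for each \(b\). Now (21) follows from (14) and dominated convergence.

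*Step 4. All times near the close are selected.* We show that every open interval in \((0,\infty)\) contains an open interval \(P\) with the following property. For some \(q_0>0\), each \((p,q)\in P\times[0,q_0)\) has exactly one cheapest ray \(\Psi(p,q)\), and \(\Psi\) is a locally bi-Lipschitz homeomorphism onto a relatively open subset of \((0,T]\times(0,\infty)\).

Each \((s,v)\in(0,T]\times(0,\infty)\) is a ray for exactly one pair \((p,q)=\Pi(s,v)\). Since \(|t_\pm'|\asymp1/v\), the map \(\Pi\) is locally Lipschitz, with \(p\asymp vs\) and \(q\asymp v(T-s)\). Write \(\Pi(T,v)=(p(v),0)\).

Call \(v\) critical if \(\partial_vt_-(\zeta;T,v)=0\) at \(\zeta=p(v)\). At such a point \(p'(v)=0\). The image of the critical set is therefore null, and we may choose \(p_0\) in the given interval outside this image.

Since \(t_+(0;s,v)=s\), the Jacobian of (20) with respect to \((s,v)\) is invertible at every ray for \((p_0,0)\). These rays are thus isolated. They form a nonempty compact set, because \(p(v)\) is continuous and \(p(v)\asymp v\), so there are finitely many. The implicit function theorem continues them to distinct Lipschitz branches \(\Psi_1,\dots,\Psi_k\). By compactness, these branches give all the rays for \((p,q)\) near \((p_0,0)\).

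Let \(a_i(p,q)\) be the cost of \(\Psi_i(p,q)\), and put \(w_i(p)=w_-(p;\Psi_i(p,0))\). Along \(q=0\) we have \(s=T\) and \(t_-=0\). Combining (19) with \(a_-'-\frac12w_-^2t_-'=\bar rw_-\), we find

\[ \frac d{dp}a_i(p,0)=\bar r(0,p)\,w_i(p). \]

This holds at every Lebesgue point of \(\bar r(0,\cdot)\) where the branch is differentiable, hence almost everywhere.

The continuous functions \(w_i\) never coincide, because a solution of (18) is determined by \((t_-,w_-)\) at \(\zeta=p\). So each difference \(a_i(p,0)-a_j(p,0)\), \(i\ne j\), is strictly monotone near \(p_0\). After moving \(p_0\) slightly, all the costs at \((p_0,0)\) are distinct, and one branch \(\Psi\) is strictly cheapest nearby. We have \(\Pi\circ\Psi=\mathrm{id}\). Local uniqueness in the implicit function theorem gives \(\Psi\circ\Pi=\mathrm{id}\) near each point of the image. This proves the assertion.

*Step 5. Comparison of the two models.* Apply Step 4 to the first model, and then to the second within the interval obtained. This gives a common set \(\Omega=P\times[0,q_0)\) and maps \(\Psi=(s,v)\) and \(\tilde\Psi=(\tilde s,\tilde v)\).

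By hypothesis, \(Z_R=\tilde Z_R\). Equations (16) and (21) therefore give, for \((p,q)\in\Omega\) with \(q>0\),

\[ a=\tilde a,\qquad v\,r(s,z)=\tilde v\,\tilde r(\tilde s,z)\quad\text{for all }z\in\mathbb R. \tag{22} \]

Taking \(z=0\) yields \(v=\tilde v\).

It remains to compare \(s\) with \(\tilde s\). Regard the costs of the two legs as functions on \(\Omega\), and put

\[ \sigma=(s-T)-(\tilde s-\tilde T),\qquad h=a_+-\tilde a_+=\tilde a_--a_-. \]

These functions are locally Lipschitz and vanish at \(q=0\). Differentiate \(a_+\) with \(q\) fixed, and \(a_-\) with \(p\) fixed. By (19) and (20),

\[ \partial_pa_+=\tfrac12v^2\partial_ps,\qquad \partial_qa_-=-\tfrac12v^2\partial_qs \]

almost everywhere, and likewise in the second model. Hence \(dh=\frac12v^2d\sigma\), that is,

\[ d\big(h-\tfrac12v^2\sigma\big)=-\sigma v\,dv. \]

Use \((s,v)\) as coordinates on a rectangle \((T-\eta,T]\times(v_1,v_2)\) contained in \(\Psi(\Omega)\). The last identity shows that \(h-\frac12v^2\sigma\) does not depend on \(s\). This function vanishes at \(s=T\), so it vanishes identically. The same identity then gives \(\sigma=0\). By (22),

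\[ \beta(T-u,z)=\tilde\beta(\tilde T-u,z),\qquad 0\le u<\eta,\ z\in\mathbb R. \tag{23} \]

*Step 6. Conclusion under T3.* Here \(\bar r(t,\zeta)=\bar r(t)\), and \(\bar r(t_\pm)w_\pm\) is constant along (18). Therefore

\[ \Pi(s,v)=v\,\bar r(s)\Big(\int_0^s\bar r^{-2}dt,\ \int_s^T\bar r^{-2}dt\Big). \]

This is a \(C^1\) diffeomorphism of \((0,T]\times(0,\infty)\) onto \((0,\infty)\times[0,\infty)\), and the same holds in the second model. Every pair \((p,q)\) thus has exactly one ray, and Step 5 applies on the whole of \((0,T]\times(0,\infty)\). It gives \(T-s=\tilde T-\tilde s\) everywhere. Hence \(T=\tilde T\), and (23) holds with \(\eta=T\). By continuity, \(\beta=\tilde\beta\).

*Step 7. Conclusion under T2.* For \(x<b\), let \(G(t,x)\) be the probability that the process started at \((t,x)\) stays below \(b\) until time \(T\). It solves

\[ \partial_tG+\tfrac12\beta^2(\partial_x^2G+2\kappa\,\partial_xG)=0,\qquad G(t,b)=0. \]

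By boundary regularity and Hopf's lemma [20], \(G\) is \(C^{1,2}\) up to \(x=b\) for \(t<T\), and \(\partial_xG(0,b)<0\). Thus \(\kappa(b)=-\partial_x^2G(0,b)/(2\partial_xG(0,b))\). Since \(G(0,x)=P_x(H<b)\), we obtain \(\kappa=\tilde\kappa\).

Let \(\eta_*\) be the largest \(\eta\le\min(T,\tilde T)\) for which (23) holds. The two generators coincide during the last \(\eta_*\) units of time. Let \(U^b(s,t)\) be the solution operator of (8) on \(L^2(-\infty,b)\) with zero boundary value at \(b\). The kernel of \(U^b(0,T)\) is \(P_x(H<b,\ C\in dy)\), so

\[ U^b(T-\eta_*,T)\,\big[U^b(0,T-\eta_*)-\tilde U^b(0,\tilde T-\eta_*)\big]=0. \]

We use the backward uniqueness theorem of Lions and Malgrange [21]. Consider \(\partial_tu=\partial_x(c_2\partial_xu)+c_1\partial_xu+c_0u\), where the coefficients are bounded, \(\inf c_2>0\), and \(c_2\) has bounded continuous first derivatives. The theorem implies that a finite energy solution with zero boundary values that vanishes at the final time vanishes identically. Hence \(U^b(T-\eta_*,T)\) is injective, and

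\[ U^b(0,T-\eta_*)=\tilde U^b(0,\tilde T-\eta_*)\quad\text{for every }b. \]

Suppose that both remaining horizons are positive. Then the shortened models have the same quantities (15). Steps 1–5, applied to them, extend (23) beyond \(\eta_*\), which is a contradiction. So one of the remaining horizons is zero. The other is then zero too, since a solution operator over a positive time is smoothing and cannot be the identity. Thus \(T=\tilde T=\eta_*\), and the proof is complete. □

*Remark 4.* Steps 1–3 do not use the normalization at \(x=0\). If T1 and T3 hold with \(\bar r\equiv1\), they give an explicit inversion formula, valid for any drift allowed by T1:

\[ \int_0^b\frac{dz}{\beta(t,z)}=\lim_{R\to\infty}\frac1{2R}\log\frac{Z_R(t,T-t,0)}{Z_R(t,T-t,b)},\qquad 0<t<T. \tag{24} \]

Unlike (3), this formula uses a single horizon.

*Remark 5.* The integrated variance \(\int_0^T\beta^2(t,X_t)\,dt\) is unchanged by a clock. Under T1 and T2, the laws of the bars therefore determine its joint law with the bar. In particular, they determine its conditional mean given the bar, which is its best range-based estimator in mean square.

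**Theorem 2.** *Suppose that T4 holds and that the true model \(\theta=(\alpha,\beta)\) belongs to \(\Theta_B\) for some unknown \(B\). Then, almost surely, \(\hat\beta_n^\circ\to\beta^\circ\) uniformly on compact subsets of \([0,T]\times\mathbb R\).*

**Proof.** At the true \(\theta\), each inner sum in (7) is a martingale with increments bounded by 2. The inequalities of Azuma and Jensen give \(E\,Q_n(\theta)^3\le Kn^{-3}\). By Markov's inequality and the Borel–Cantelli lemma, \(Q_n(\theta)\le n^{-1/2}\) for all large \(n\), almost surely. For these \(n\), we have \(\hat\theta_n\in\Theta_B\) and \(Q_n(\hat\theta_n)\le n^{-1/2}\). Consequently,

\[ \frac1n\sum_{i=1}^n\big[F_j^{\hat\theta_n}(O_i)-F_j^\theta(O_i)\big]\to0\quad\text{for every }j. \]

The coefficients in \(\Theta_B\) are uniformly bounded and Lipschitz. The usual Gronwall estimate for (1) therefore shows that \(F_j^\theta(x)\) is jointly continuous on \(\Theta_B\times\mathbb R\).

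Let \(\theta'=(\alpha',\beta')\) be any limit point of \(\hat\theta_n\). By T4, \(\int(F_j^{\theta'}-F_j^\theta)\,d\pi=0\) for all \(j\). Thus the two models give the same law to a bar whose opening price has law \(\pi\). Their conditional laws agree for \(\pi\)-almost every opening price, and by continuity for every opening price. Theorem 1 gives \((\beta')^\circ=\beta^\circ\). The result follows because \(\Theta_B\) is compact and \(\beta\mapsto\beta^\circ\) is continuous on it. □

The last theorem shows that the lack of a polynomial rate in Theorem 2 is not a defect of our estimator.

**Theorem 3.** *Fix an integer \(\ell\ge4\). Let \(\mathcal B\) be the class of driftless models in which \(\beta-1\) vanishes for \(x\notin[1,2]\) and is bounded by \(1/2\), together with its derivatives up to order \(\ell\). These models satisfy T1–T3, and \(\beta^\circ=\beta\). Suppose that the days are independent, with a fixed opening law. Then, for every \(\rho>0\),*

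\[ \liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\beta\in\mathcal B}P_\beta\Big(\sup_{[0,T]\times[1,2]}|\hat\beta-\beta|\ge n^{-\rho}\Big)\ge\frac12, \tag{25} \]

*where the infimum is over all estimators based on \(n\) bars.*

**Proof.** Take \(\chi\in C_c^\infty(0,1)\) with \(\chi\ge0\) and \(\max\chi=1\). For \(\omega\in\{0,1\}^N\), put

\[ \beta_\omega(t,x)=1+c_0N^{-\ell}\chi(x-1)\sum_{j=0}^{N-1}\omega_j\,\chi(3Nt/T-N-j). \]

For a small constant \(c_0\), these \(2^N\) surfaces lie in \(\mathcal B\) and are \(c_0N^{-\ell}\) apart. They equal 1 during the first and last thirds of the day. Their \(x\)-derivatives of each order are bounded uniformly in \(N\) and \(\omega\).

Let \(u_\omega(x,l,b,y)\) be the density of \(X_T\) at \(y\), for the process started at \(x\) and killed outside \((l,b)\). The density of \((L,H,C)\) given \(O=x\) is \(-\partial_l\partial_bu_\omega\). Use the coordinates \(l\), \(d=b-l\), \(\xi=(x-l)/d\) and \(\xi'=(y-l)/d\) on the box

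\[ |l|\le\log n,\qquad 1/\log n\le d\le2\log n,\qquad \xi,\xi'\in[0,1]. \]

The first and last thirds of the day each contribute the Dirichlet heat kernel on \((0,1)\) at time \(T/(3d^2)\). Its derivatives of each order are bounded by a power of \(\log n\). The middle third is governed by the backward equation

\[ \partial_tf+\tfrac12d^{-2}\beta_\omega^2(t,l+\xi d)\,\partial_\xi^2f=0, \]

with zero boundary values.

If this equation has a source term, multiplication by \(\partial_\xi^2f\) bounds \(f\) in \(L^\infty_tH_0^1\cap L^2_tH^2\) by the \(H_0^1\) norm of its terminal value and the \(L^2\) norm of the source. The constant is at most a power of \(\log n\). Differentiating the equation in \((l,d)\) produces sources that involve only \(x\)-derivatives of \(\beta_\omega\) and second \(\xi\)-derivatives of lower order parameter derivatives of \(f\). By induction, for each \(k\), the densities of the bars have \(C^k\) norm at most \((\log n)^{K_k}\) on the box, uniformly in \(N\) and \(\omega\).

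The unit ball of \(C^k([0,1]^4)\) can be covered by \(\exp(K\epsilon^{-4/k})\) balls of radius \(\epsilon\) in the uniform norm [22]. Our densities can therefore be covered by \(\exp(n^{12/k}(\log n)^{K})\) balls of radius \(n^{-3}\). Take \(N=\lceil n^{13/k}\rceil\). For large \(n\), the densities of two distinct surfaces \(\beta_\omega\) and \(\beta_{\omega'}\) lie in the same ball.

The process is a time-changed Brownian motion with total variance between \(T\) and \(9T/4\). If \(|x|\le\frac12\log n\), the bar falls outside the box with probability \(O(e^{-c\log^2n})\). If \(|x|>\frac12\log n\), the same bound holds for the probability of reaching \([1,2]\), and the two models agree until then. So the two laws of the bar are within \(n^{-2}\) in total variation, uniformly in \(x\). The laws of the samples are then within \(1/n\).

Choose \(k>13\ell/\rho\). For large \(n\), the two surfaces are more than \(2n^{-\rho}\) apart. Under one of them, any estimator has error at least \(n^{-\rho}\) with probability at least \((1-1/n)/2\). This proves (25). □

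## 4. Conclusions

The daily high carries no time stamp, yet together with the open and the close it determines how volatility depends on the price throughout the day. Under T1 and either T2 or T3, and with all opening prices available, only the deterministic clock is lost. Under T3 this holds with an unknown time-dependent drift, where opens and closes fail to identify the volatility. Over the classes \(\Theta_B\), the surface can be estimated consistently without intraday sampling, although not at a uniform polynomial rate.

The proof uses rare bars with remote opening prices, and it assumes that the extremes are observed exactly. If neither T2 nor T3 holds, it identifies the volatility only on a final part of the day, as in (23). We leave open whether T1 alone suffices, whether a general time-dependent drift is also identified, and what the exact minimax rate is.
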